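\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\gc}[1]{\lvert G_{#1}\rvert}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\Kr}{\mathsf{K}}
\newcommand{\Ch}{\mathcal{C}}

\title{A ten-variable entropy inequality with no finite proof\\ by copies or sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Non-Shannon-type entropy inequalities are usually proved by adjoining finitely many copies of random variables.
Nieuwboer and Pathirana (2026) proved the group-theoretic Zhang--Yeung inequality by counting and trace positivity instead.
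By recent undecidability theorems, no effective method proves all valid inequalities once the number of variables is large enough.
We give an explicit inequality in ten variables, with coefficients $1$ and $2$, which lies beyond both of these methods.
It cannot be derived by finitely many copy, maximum entropy or Ahlswede--K\"orner steps, even if common informations are assumed to exist.
Its group-theoretic form does not follow from polynomial identities and finitely many sum-of-squares constraints on numbers of solutions of equations in groups.
The inequality is a limit of inequalities derivable from the copy lemma, so for ten variables these do not form a closed cone.
\end{abstract}

\section{Introduction}

The entropies of jointly distributed random variables satisfy Shannon's inequalities $I(J:K|L)\geq0$, where $J,K,L$ are arbitrary tuples of variables.
Zhang and Yeung~\cite{ZY98} found the first unconditional linear inequality which does not follow from these.
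Their argument became the \emph{copy lemma}~\cite{DFZ06}, and it has since produced many further inequalities, among them infinite families~\cite{Mat07}.
Other techniques have been proposed, but the unconditional inequalities obtained from them have turned out to have proofs by the copy lemma as well~\cite{Kac13,GR19,Csi25}.

By a theorem of Chan and Yeung~\cite{CY02}, a linear entropy inequality is valid exactly when it holds under the substitution $H(J)=\log(\gc{}/\gc{J})$.
Here $G$ is any finite group, each variable $v$ is assigned a subgroup $G_v$, and $G_J=\bigcap_{v\in J}G_v$.
Nieuwboer and Pathirana~\cite{NP26} proved the Zhang--Yeung inequality in this form, by counting factorizations and using positivity of traces of averaging operators.
They remark that every unconditional inequality known to them has a proof by the copy lemma, and suggest that their tools may lead to new ones.

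Inequalities out of reach of these methods must exist.
Validity of linear entropy inequalities was recently shown to be undecidable~\cite{Und26,Dio26}, and for a sufficiently large fixed number of variables no sound proof system with computably enumerable theorems is complete~\cite[Sec.~9]{Und26}.
This argument goes through an encoding of the halting problem, and does not tell us whether the methods already fail on short inequalities in few variables.
We show that they do.
Throughout, random variables take finitely many values and logarithms have base $2$.

\begin{theorem}\label{thm:ineq}
For random variables $A_1,\dots,A_4,B_1,\dots,B_4,Y,Z$, write $A=A_1A_2A_3A_4$ and $B=B_1B_2B_3B_4$. Then
\begin{equation}\tag{E}\label{eq:E}
\begin{split}
&H(A_1A_2BY)+H(A_3A_4BY)+H(AB_1B_3Z)+H(AB_2B_4Z)\\
&\quad\leq 2H(A)+2H(B)+2H(Y)+2H(Z)+\sum_{i=1}^4\bigl(H(B_i|A_iY)+H(A_i|B_iZ)\bigr).
\end{split}
\end{equation}
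Equivalently, any ten subgroups of a finite group $G$ satisfy
\begin{equation}\tag{G-E}\label{eq:GE}
\begin{split}
&\bigl(\gc{A}\gc{B}\gc{Y}\gc{Z}\bigr)^2\prod_{i=1}^4\gc{A_iB_iY}\gc{A_iB_iZ}\\
&\quad\leq\gc{}^4\,\gc{A_1A_2BY}\gc{A_3A_4BY}\gc{AB_1B_3Z}\gc{AB_2B_4Z}\prod_{i=1}^4\gc{A_iY}\gc{B_iZ}.
\end{split}
\end{equation}
\end{theorem}

The indices of $A$ are paired as $12|34$, and those of $B$ as $13|24$. The difficulty of the inequality comes from this mismatch.
Let $\Delta$ be the right-hand side of~\eqref{eq:E} minus the left-hand side, and put
\begin{align*}
\Gain&=2H(B|AY)-\sum_iH(B_i|A_iY),\\
\Loss&=2I(A:Y)+2I(B:Z)+\sum_iH(A_i|B_iZ)\\
&\qquad+H(A|A_1A_2BY)+H(A|A_3A_4BY)+H(B|AB_1B_3Z)+H(B|AB_2B_4Z).
\end{align*}
Expanding into joint entropies gives
\begin{equation}\label{eq:delta}
\Delta=\Loss-\Gain-2H(A|BZ).
\end{equation}
In particular,~\eqref{eq:E} implies $\Gain\leq\Loss$.

To state what cannot prove~\eqref{eq:E}, we recall four ways of enlarging a family $(X_w)_{w\in O}$ of random variables.
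\begin{enumerate}
\item \emph{Copy.} Given tuples $J,K$, adjoin a tuple $J'$ such that $(J',K)$ is distributed as $(J,K)$, and $J'$ is independent of all old variables given $K$. We call $J'$ a copy of $J$ over $K$.
\item \emph{Maximum entropy} (see~\cite{Csi25}). Choose a finite set $O'\supseteq O$, a map $\pi\colon O'\to O$ fixing $O$ pointwise, and a family $\mathcal J$ of subsets of $O'$ with $O\in\mathcal J$. Let $X_w$ have the same alphabet as $X_{\pi(w)}$. Take the distribution of largest entropy for which $(X_w)_{w\in J}$ has the old distribution of $(X_{\pi(w)})_{w\in J}$ for every $J\in\mathcal J$.
\item \emph{Ahlswede--K\"orner}~\cite{MMRV02}. Given tuples $K,L$, adjoin $W$ with $H(W|K)=0$ and $H(J|W)=H(J|L)$ for all $J\subseteq K$.
\item \emph{Common information} (see~\cite{DFZ09}). Given tuples $K,L$, adjoin $W$ with $H(W|K)=H(W|L)=0$ and $H(W)=I(K:L)$.
\end{enumerate}
In general the third step is only possible asymptotically. The fourth is not sound for entropy, as it implies Ingleton's inequality, and allowing it strengthens our result.
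A \emph{finite derivation} of a linear inequality is a finite sequence of such steps, together with an expression of the inequality as a nonnegative combination of Shannon inequalities in all the variables, modulo equations.
We admit every homogeneous linear equation between entropies which holds for all distributions obtained by these steps. This includes all symmetries between copies.

\begin{theorem}\label{thm:copy}
The inequality~\eqref{eq:E} has no finite derivation. Neither has $\Gain\leq c\cdot\Loss$, for any real constant $c$.
\end{theorem}

The number ten cannot be lowered below six for this notion of derivation: every linear rank inequality in at most five variables, and hence every such entropy inequality, follows from common informations~\cite{DFZ09}.

We next turn to group-theoretic proofs.
A \emph{system} $\Sigma$ consists of unknowns $g_1,\dots,g_m$ and finitely many conditions $w\in G_v$ or $w=e$, where $w$ is a group word in the unknowns.
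Its \emph{count} $N(\Sigma)$ is the number of solutions in $G^m$.
The orders $\gc{J}$ are counts.
Suppose that $r$ unknowns are marked, in order, in each of the systems $\Sigma_0,\dots,\Sigma_k$.
Let $\Sigma_0*\Sigma_i*\Sigma_j$ be obtained from disjoint copies of the three systems by identifying their marked unknowns.
If $n_i(x)$ is the number of solutions of $\Sigma_i$ with marked values $x\in G^r$, then for all real $c_1,\dots,c_k$,
\[
\sum_{i,j=1}^kc_ic_j\,N(\Sigma_0*\Sigma_i*\Sigma_j)=\sum_{x\in G^r}n_0(x)\Bigl(\sum_{i=1}^kc_in_i(x)\Bigr)^2\geq0.
\]
We call the positive semidefiniteness of the matrix $(N(\Sigma_0*\Sigma_i*\Sigma_j))_{i,j=1}^k$ a \emph{sum-of-squares constraint}.

The proof in~\cite{NP26} uses only identities between counts and constraints of this kind.
Indeed, with $\Phi_H=|H|^{-1}\sum_{h\in H}h$, the traces $\operatorname{Tr}[\Phi_K\Phi_H\Phi_L\Phi_M]$ and cardinalities $|HK\cap LM|$ occurring there are quotients of products of counts.
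The trace inequalities express the nonnegativity of squared Hilbert--Schmidt norms such as $\lVert\Phi_H\Phi_K(\Phi_L-\Phi_M)\rVert^2$ with $L\leq M$.
An inclusion $E'\subseteq E$ enters as $\sum_x(1_E(x)-1_{E'}(x))^2\geq0$.

\begin{theorem}\label{thm:sos}
Fix finitely many sum-of-squares constraints and a constant $\kappa$.
One can assign positive real values to all counts so that these constraints hold, all polynomial identities between counts that are valid in finite groups hold, and the left-hand side of~\eqref{eq:GE} exceeds $\kappa$ times the right-hand side.
\end{theorem}

Thus no manipulation of such facts, including multiplication, division and case distinction, proves~\eqref{eq:GE}, even up to a constant factor.

We know of no earlier explicit unconditional entropy inequality with either property.
There is a parallel in the theory of graph densities, where the undecidability theorem of Hatami and Norine~\cite{HN11} was followed by small inequalities without sum-of-squares proofs~\cite{BRST20}.
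For linear \emph{rank} inequalities, common informations were shown to be insufficient by B\'erczi et al.~\cite{BGI25}, using the ten-element non-Desargues matroid, and by Khazaei~\cite{Kha26}, using sixteen subspaces.
Corollary~\ref{cor:eight} gives an example with eight.

Our proof of~\eqref{eq:E} passes an auxiliary variable back and forth between $A$ and $B$.
After $2k$ copy steps it yields $\Delta\geq-H(A)/k$.
So~\eqref{eq:E} is a limit of inequalities derivable from the copy lemma, and we make no claim about inequalities outside the closure of those.
Limits of this kind are familiar from essentially conditional inequalities~\cite{Mat07,KR13}, where other coefficients grow with $k$, and path extensions are used in~\cite{Und26}.
The quantity we track is an entropic Brascamp--Lieb functional~\cite{CC09}, which for subspaces is the defect of Gelfand and Ponomarev~\cite{GP72}.
The cyclic form of the inequality was suggested by Riedtmann's criterion for degenerations of modules~\cite{Rie86}.

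For Theorems~\ref{thm:copy} and~\ref{thm:sos} we restrict to elementary abelian $2$-groups.
There a finite proof only compares finitely many subspaces defined by linear equations.
We construct a formal difference of examples which passes all these comparisons and violates~\eqref{eq:E}.
The tools are (1) the decomposition of matrix pencils and (2) Hilbert's basis theorem.

\section{Preliminaries}

A \emph{configuration} $M$ is a finite-dimensional $\FF$-vector space $\Omega$ with a subspace $\Omega_v$ for each of the ten variables $v$.
It defines the random variables $\omega+\Omega_v$, with $\omega$ uniform in $\Omega$. Their entropies are $H(J)=\dim\Omega-\dim\Omega_J$, where $\Omega_J=\bigcap_{v\in J}\Omega_v$.

In a configuration, the conditions of a system $\Sigma$ say that certain sums of unknowns vanish or lie in some $\Omega_v$.
The solutions therefore form a subspace $\Sol_\Sigma(M)\subseteq\Omega^m$.
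A \emph{definable subspace} $S$ is given by a system with $r$ marked unknowns, and assigns to each $M$ the projection $S(M)\subseteq\Omega^r$ of $\Sol_\Sigma(M)$.
These are the pp-definable subgroups of the model theory of modules~\cite{Pre09}.
Products, intersections, sums and coordinate projections of definable subspaces are definable.
A \emph{gap} is a function
\[
\gamma(M)=\dim S(M)-\dim T(M),
\]
where $S,T$ are definable and $T(M)\subseteq S(M)$ for all $M$.

We use two immediate facts without comment.
A linear map between configurations which sends each $\Omega_v$ into its counterpart sends solutions to solutions.
If $\Omega'\subseteq\Omega$ carries the subspaces $\Omega'\cap\Omega_v$, then the solutions in $\Omega'$ are the solutions in $\Omega$ all of whose entries lie in $\Omega'$.

A \emph{pencil} $P=(U,V,a,b)$ is a pair of linear maps $a,b\colon U\to V$ between finite-dimensional $\FF$-vector spaces.
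A morphism of pencils is a pair of linear maps intertwining $a$ and $b$.
A subpencil is a pair of subspaces $U'\subseteq U$, $V'\subseteq V$ with $aU'+bU'\subseteq V'$.
We also write $P$ for the space $U\oplus V$ of pairs $(x,y)$, and consider its subspaces
\[
P^1=\{x=0\},\qquad P^2=\{y=bx\},\qquad P^3=\{y=ax\},\qquad P^4=\{y=0\}.
\]
They are respected by morphisms, and
\begin{equation}\label{eq:intersections}
P^1\cap P^2=P^1\cap P^3=0,\qquad P^3\cap P^4\cong\ker a,\qquad P^2\cap P^4\cong\ker b.
\end{equation}

For $\ell\geq2$, the \emph{chain} $\Ch_\ell(P)$ is the configuration on the space of sequences $(\omega_0,\dots,\omega_\ell)$ in $P$ with
\begin{align*}
\Omega_{A_i}&=\{\omega_j\in P^i\text{ for all even }j\geq2\},&
\Omega_Y&=\{\omega_j=\omega_{j-1}\text{ for all odd }j\},\\
\Omega_{B_i}&=\{\omega_j\in P^i\text{ for all odd }j\},&
\Omega_Z&=\{\omega_j=\omega_{j-1}\text{ for all even }j\geq2\}.
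\end{align*}
The \emph{pinned chain} $\Ch^\circ_\ell(P)$ is the subspace $\omega_0=0$ with the induced subspaces.
Morphisms of pencils, applied to each $\omega_j$, respect the ten subspaces. So does the truncation $\rho\colon\Ch_{\ell+1}(P)\to\Ch_\ell(P)$ which deletes $\omega_{\ell+1}$.

\begin{lemma}\label{lem:values}
On both $\Ch_\ell(P)$ and $\Ch^\circ_\ell(P)$ we have $I(A:B)=I(A:Y)=I(B:Z)=H(A|BZ)=0$ and
\[
\Loss=\begin{cases}\dim\ker a&\text{if $\ell$ is even,}\\ \dim\ker b&\text{if $\ell$ is odd.}\end{cases}
\]
Moreover, $\Gain=\dim U-\dim V$ on $\Ch_\ell(P)$, and $\Gain=0$ on $\Ch^\circ_\ell(P)$.
\end{lemma}
\begin{proof}
The tuple $A$ records the $\omega_j$ with even $j\geq2$, and $B$ those with odd $j$, so they are independent.
The variables $Y$ and $Z$ record the differences $\omega_j-\omega_{j-1}$ for odd and even $j$, respectively.
Given all even coordinates, $Y$ is uniform, and given all odd coordinates, $Z$ is uniform.
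Hence $I(A:Y)=I(B:Z)=0$. Also, $B_i$ and $Z$ determine $A_i$.

The pair $(B,Y)$ determines all even coordinates, except that for even $\ell$ the coordinate $\omega_\ell$ remains uniform.
By~\eqref{eq:intersections}, $H(A|A_1A_2BY)+H(A|A_3A_4BY)$ equals $\dim\ker a$ for even $\ell$ and $0$ for odd $\ell$.
Likewise, the last two terms of $\Loss$ add up to $\dim\ker b$ for odd $\ell$ and to $0$ for even $\ell$.

Finally, $\omega_0$ is independent of $(A,Y)$.
Given $(A,Y)$, knowing $B$ is the same as knowing $\omega_0$, and given $(A_i,Y)$, knowing $B_i$ is the same as knowing $\omega_0+P^i$.
Thus $\Gain=0$ on the pinned chain, and on $\Ch_\ell(P)$ it equals $2(\dim U+\dim V)-\dim U-3\dim V$.
\end{proof}

Call $\Ch^\circ_\ell(P)$ \emph{lossless} if $\ell$ is even and $a$ is injective, or if $\ell$ is odd and $b$ is injective.
On lossless chains, $\Gain=\Loss=\Delta=0$.

Our other examples use the Kronecker pencil $\Kr_n$, $n\geq0$.
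Its spaces consist of the vectors $x=(x_0,\dots,x_n)$ and $y=(y_1,\dots,y_n)$, and its maps are
\[
(ax)_s=x_s,\qquad(bx)_s=x_{s-1}\qquad(1\leq s\leq n).
\]
Both kernels have dimension one, and $\dim U-\dim V=1$.
The next lemma, an instance of the Weierstrass decomposition, places any small set of vectors of $\Kr_n$ in a sum of two pencils, each having an injective map.

\begin{lemma}\label{lem:split}
Any set of at most $n$ vectors of $\Kr_n$ lies in a direct sum $R\oplus R'$ of subpencils, where $a$ is injective on $R$ and $b$ is injective on $R'$.
\end{lemma}
\begin{proof}
The $x$-components of the vectors lie in a hyperplane $U_0=\{\sum_{s=r}^nq_sx_s=0\}$, where $0\leq r\leq n$ and $q_r=1$.
Define $R'$ by $x_s=0$ for $s\geq r$ and $y_s=0$ for $s>r$.
This is a subpencil, and $b$ is injective on it because $x_n=0$.
Define $R$ by
\[
\sum_{s=r}^nq_sx_{s-i}=0\quad(0\leq i\leq r),\qquad\sum_{s=r}^nq_sy_{s-i}=0\quad(0\leq i<r).
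\]
This is also a subpencil. The map $a$ is injective on it, since the equation with $i=r$ expresses $x_0$ in terms of $x_1,\dots,x_n$.

The equations with index $i$ express $x_{r-i}$, respectively $y_{r-i}$, in terms of later coordinates.
For $x\in U_0$ the equation with $i=0$ already holds.
Hence for every $(x,y)\in U_0\oplus V$ there is exactly one way to change $x_0,\dots,x_{r-1}$ and $y_1,\dots,y_r$ so as to land in $R$.
This says that $U_0\oplus V=R\oplus R'$.
\end{proof}

The second lemma says that a fixed system cannot detect, at position $0$, where a long chain ends.
It is important that the bound does not depend on $n$.

\begin{lemma}\label{lem:prolong}
For every system $\Sigma$ there is an $\ell_0$ with the following property.
For all $\ell\geq\ell_0$, all $n\geq0$ and every solution of $\Sigma$ in $\Ch_\ell(\Kr_n)$, there is a solution in $\Ch_{\ell+1}(\Kr_n)$ in which every unknown has the same coordinate $\omega_0$.
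\end{lemma}
\begin{proof}
Let $\Sigma$ have $m$ unknowns.
Deleting the last entries of $x$ and $y$, or deleting their first entries and renumbering, gives two commuting families of morphisms $\tau_0,\tau_1\colon\Kr_{n+1}\to\Kr_n$.
The direct sum of dual spaces
\[
\mathcal M=\bigoplus_{n\geq0}\bigl(\Kr_n^{\oplus m}\bigr)^*
\]
is then a module over $\FF[t_0,t_1]$, where $t_i$ acts by composition with $\tau_i$.
It is generated by $2m$ elements, namely the functionals $x_0$ on $\Kr_0$ and $y_1$ on $\Kr_1$ in each of the $m$ summands.
Indeed, on $\Kr_n$ we have $x_s=t_0^{n-s}t_1^sx_0$ and $y_s=t_0^{n-s}t_1^{s-1}y_1$.

Let $Q_{\ell,n}\subseteq\Kr_n^{\oplus m}$ be the space of $\omega_0$-coordinates of solutions in $\Ch_\ell(\Kr_n)$.
Since $\tau_iQ_{\ell,n+1}\subseteq Q_{\ell,n}$, the sum of annihilators $\mathcal N_\ell=\bigoplus_nQ_{\ell,n}^\perp$ is a submodule of $\mathcal M$.
Truncation shows that $Q_{\ell+1,n}\subseteq Q_{\ell,n}$, so $\mathcal N_\ell\subseteq\mathcal N_{\ell+1}$.
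By Hilbert's basis theorem, $\mathcal M$ is Noetherian, and this chain is constant from some $\ell_0$ on.
Then $Q_{\ell+1,n}=Q_{\ell,n}$ for all $\ell\geq\ell_0$ and all $n$.
\end{proof}

\section{The proof of the inequality}

For a quadruple $X=X_1X_2X_3X_4$ and a tuple $W$, put
\[
\theta(X|W)=2H(X|W)-\sum_{i=1}^4H(X_i|W).
\]
Subadditivity gives $\theta(X|W)\leq H(X)$.
We first move a value of $\theta$ from $A$ to $B$, at a cost which does not involve $W$.

\begin{lemma}\label{lem:transfer}
If $I(W:BY|A)=0$, then Shannon's inequalities imply $\theta(B|WY)\geq\theta(A|W)-\delta_1$, where
\[
\delta_1=2I(A:Y)-\Gain+H(A|A_1A_2BY)+H(A|A_3A_4BY).
\]
\end{lemma}
\begin{proof}
The hypothesis gives $I(A:Y|W)\leq I(AW:Y)=I(A:Y)$ and $H(B|AWY)=H(B|AY)$. Therefore
\[
H(B|WY)+H(A|BWY)=H(AB|WY)\geq H(A|W)-I(A:Y)+H(B|AY).
\]
For each $i$ we have
\[
H(B_i|WY)+H(A_i|BWY)\leq H(A_iB_i|WY)\leq H(A_i|W)+H(B_i|A_iY).
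\]
Subtracting these four inequalities from twice the previous one, we obtain
\[
\theta(B|WY)+\theta(A|BWY)\geq\theta(A|W)-2I(A:Y)+\Gain.
\]
Finally, $H(A|BWY)\leq H(A_1|BWY)+H(A_2|BWY)+H(A|A_1A_2BY)$, and the same holds for the indices $3,4$.
Adding the two gives $\theta(A|BWY)\leq H(A|A_1A_2BY)+H(A|A_3A_4BY)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
The functional $\theta$ is symmetric in the four indices.
We may thus apply Lemma~\ref{lem:transfer} with $(B,A,Z)$ in place of $(A,B,Y)$ and with the indices $2,3$ interchanged.
This shows that $I(W':AZ|B)=0$ implies $\theta(A|W'Z)\geq\theta(B|W')-\delta_2$, where
\[
\delta_2=2I(B:Z)-2H(A|BZ)+\sum_iH(A_i|B_iZ)+H(B|AB_1B_3Z)+H(B|AB_2B_4Z).
\]
By~\eqref{eq:delta}, $\delta_1+\delta_2=\Delta$.

Start with $W_0=A$, so that $\theta(A|W_0)=0$.
Given $W_j$, let $W$ be a copy of $W_j$ over $A$, let $W'$ be a copy of $WY$ over $B$, and put $W_{j+1}=W'Z$.
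Then $\theta(A|W)=\theta(A|W_j)$ and $\theta(B|W')=\theta(B|WY)$, so
\[
\theta(A|W_{j+1})\geq\theta(B|WY)-\delta_2\geq\theta(A|W_j)-\Delta.
\]
After $k$ rounds we have $-k\Delta\leq\theta(A|W_k)\leq H(A)$.
Letting $k\to\infty$ proves~\eqref{eq:E}.
The substitution $H(J)=\log(\gc{}/\gc{J})$ turns~\eqref{eq:E} into~\eqref{eq:GE}, and the two are equivalent by~\cite{CY02}.
\end{proof}

\section{The proofs of non-derivability}

By Lemma~\ref{lem:values}, $\Delta$ vanishes on lossless chains, and it drops from $1$ to $0$ when we pass from $\Ch^\circ_\ell(\Kr_n)$ to $\Ch_\ell(\Kr_n)$.
The main step is to show that no gap behaves in this way for all $\ell$ and $n$.

\begin{lemma}\label{lem:monotone}
Let $\gamma$ be a gap which vanishes on all lossless chains.
There are $\ell_0$ and $m$ such that
\[
\gamma(\Ch^\circ_\ell(\Kr_n))\leq\gamma(\Ch_\ell(\Kr_n))
\]
for all even $\ell\geq\ell_0$ and all $n\geq m(\ell+1)$.
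\end{lemma}
\begin{proof}
Write $\gamma=\dim S-\dim T$.
Let $S$ be defined by a system $\Sigma_S$ in unknowns $(\xi,\eta)$, and $T$ by a system $\Sigma_T$ in unknowns $(\xi,\zeta)$, where $\xi$ is the marked tuple and $\eta,\zeta$ are disjoint.
Let $\Sigma$ be the union of the two systems, let $m$ be its number of unknowns, and take $\ell_0$ from Lemma~\ref{lem:prolong}.

Put $M^\circ=\Ch^\circ_\ell(\Kr_n)$ and $M=\Ch_\ell(\Kr_n)$.
We show that the natural map
\[
S(M^\circ)/T(M^\circ)\longrightarrow S(M)/T(M)
\]
is injective.
So let $\xi\in S(M^\circ)\cap T(M)$. We must prove that $\xi\in T(M^\circ)$.

Choose $\eta$ with entries in $M^\circ$ and $\zeta$ with entries in $M$ such that $(\xi,\eta,\zeta)$ solves $\Sigma$.
By Lemma~\ref{lem:prolong}, there is a solution $(\tilde\xi,\tilde\eta,\tilde\zeta)$ in $\Ch_{\ell+1}(\Kr_n)$ with the same $\omega_0$-coordinates.
Then $(\xi-\rho\tilde\xi,\zeta-\rho\tilde\zeta)$ solves $\Sigma_T$ and has all its entries in $M^\circ$. Hence
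\begin{equation}\label{eq:difference}
\xi-\rho\tilde\xi\in T(M^\circ).
\end{equation}

The $\omega_0$-coordinates of $\xi$ and $\eta$ vanish, so $(\tilde\xi,\tilde\eta)$ solves $\Sigma_S$ in the pinned chain $\Ch^\circ_{\ell+1}(\Kr_n)$.
Its coordinates $\omega_1,\dots,\omega_{\ell+1}$ form a set of at most $m(\ell+1)\leq n$ vectors of $\Kr_n$.
These lie in a subpencil $R\oplus R'$ as in Lemma~\ref{lem:split}.
Projecting to the two summands gives
\[
\tilde\xi=\alpha+\beta,\qquad\alpha\in S(\Ch^\circ_{\ell+1}(R)),\qquad\beta\in S(\Ch^\circ_{\ell+1}(R')).
\]
Since $\ell$ is even, both $\Ch^\circ_\ell(R)$ and $\Ch^\circ_{\ell+1}(R')$ are lossless, so $S=T$ on them.
Therefore
\[
\rho\alpha\in S(\Ch^\circ_\ell(R))=T(\Ch^\circ_\ell(R))\subseteq T(M^\circ),\qquad
\rho\beta\in\rho\,T(\Ch^\circ_{\ell+1}(R'))\subseteq T(M^\circ).
\]
Thus $\rho\tilde\xi\in T(M^\circ)$, and~\eqref{eq:difference} gives $\xi\in T(M^\circ)$.
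\end{proof}

A \emph{virtual configuration} is a finite formal combination $\sum_jc_jM_j$ of configurations, with integer coefficients of either sign.
We extend entropies and gaps to it linearly, and write $d(S)=\sum_jc_j\dim S(M_j)$.
Every homogeneous linear equation between dimensions which holds for all configurations then holds for $d$.

\begin{corollary}\label{cor:virtual}
For every finite set of gaps there is a virtual configuration, made of chains and pinned chains, on which all these gaps are nonnegative, while $\Loss=0$, $\Gain=1$ and $\Delta=-1$.
\end{corollary}
\begin{proof}
Choose an even $\ell$, and then $n$, so that the conclusion of Lemma~\ref{lem:monotone} holds for each of the given gaps that vanishes on all lossless chains.
For each of the other gaps, choose a lossless chain on which it is positive, and let $L_1,\dots,L_s$ be the chosen chains.
Consider
\[
\Ch_\ell(\Kr_n)-\Ch^\circ_\ell(\Kr_n)+c\,(L_1+\dots+L_s).
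\]
Gaps of the first kind are nonnegative on it for every $c$, and those of the second kind are nonnegative for large integers $c$.
Lemma~\ref{lem:values} gives $\Loss=1-1=0$, $\Gain=1$ and $H(A|BZ)=0$, so $\Delta=-1$ by~\eqref{eq:delta}.
\end{proof}

It remains to see that each kind of proof depends on only finitely many gaps.

\begin{proof}[Proof of Theorem~\ref{thm:copy}]
Fix a finite sequence of steps.
We claim that there are definable subspaces $S$ and $S_w\subseteq S$, one for each variable $w$, with the following property.
For every configuration $M$, the cosets $s+S_w(M)$ of a uniform $s\in S(M)$ are a result of applying the steps to the random variables of $M$.
Initially we take $S=\Omega$ and $S_v=\Omega_v$.
Suppose the claim holds before some step, and write $S_J=S\cap\bigcap_{w\in J}S_w$.

For a maximum entropy step, let $S'$ consist of all $(s_w)_{w\in O'}\in S^{O'}$ such that, for each $J\in\mathcal J$, some $s\in S$ satisfies $s_w-s\in S_{\pi(w)}$ for all $w\in J$.
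Let $S'_w\subseteq S'$ be given by $s_w\in S_{\pi(w)}$. These subspaces are definable.
The resulting variables $s_w+S_{\pi(w)}$ are jointly uniform on the space of all tuples whose $J$-parts, for $J\in\mathcal J$, lie in the prescribed supports.
Since $S'$ contains the diagonal copy of $S$, each of these marginals is uniform on the whole prescribed support, as required.
Every admissible distribution is supported on the same space of tuples, so this one has the largest entropy.
A copy step is the special case $O'=O\cup J'$, $\mathcal J=\{O,K\cup J'\}$.

For the other two steps, keep $S$ and put $S_W=S_K+S_L$.
Then $W$ is a function of $K$ and of $L$, and $H(W)=\dim S-\dim(S_K+S_L)=I(K:L)$.
For $J\subseteq K$ we have $S_K\subseteq S_J$, and hence
\[
H(J|W)=\dim(S_W+S_J)-\dim S_J=\dim(S_L+S_J)-\dim S_J=H(J|L).
\]
This proves the claim.

Each of the finitely many Shannon expressions in the final family of variables is now a gap:
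\[
I(J:K|L)=\dim S_L-\dim(S_{J\cup L}+S_{K\cup L}).
\]
Apply Corollary~\ref{cor:virtual} to these gaps and put $h(J)=d(S)-d(S_J)$.
The function $h$ satisfies all Shannon inequalities.
It satisfies all admitted equations, since it is a linear combination of entropy functions which do.
Hence it satisfies every inequality derived from these steps.
On the original ten variables it has $\Delta=-1$, $\Loss=0$ and $\Gain=1$, so it violates both~\eqref{eq:E} and $\Gain\leq c\cdot\Loss$.
\end{proof}

For sums of squares we exponentiate the virtual dimensions.
The positivity argument uses Lindstr\"om's factorization of matrices indexed by a semilattice~\cite{Lin69}, in the spirit of Knop's interpolation categories~\cite{Kno07}.

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Consider one of the given constraints, with systems $\Sigma_0,\dots,\Sigma_k$.
Let $S_i$ and $F_i$ be the image and the kernel of the projection of $\Sol_{\Sigma_i}$ to the marked unknowns.
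For $J\subseteq\{1,\dots,k\}$ put $S_J=S_0\cap\bigcap_{j\in J}S_j$.
In every configuration,
\begin{equation}\label{eq:glue}
\dim\Sol_{\Sigma_0*\Sigma_i*\Sigma_j}=\dim F_0+\dim F_i+\dim F_j+\dim S_{\{i,j\}}.
\end{equation}
Collect the gaps $\dim S_J-\dim S_{J\cup\{j\}}$ and $\dim S_J-\dim(S_{J'}+S_{J\cup\{j\}})$ for all $j$, all $J\subseteq J'$ and all the given constraints.
Let $d$ come from Corollary~\ref{cor:virtual} applied to these gaps. By the dimension formula for a sum of two subspaces,
\begin{equation}\label{eq:increments}
0\leq d(S_{J'})-d(S_{J'\cup\{j\}})\leq d(S_J)-d(S_{J\cup\{j\}})\qquad(J\subseteq J').
\end{equation}
Choose an integer $t$ which is at least every $k$ that occurs and satisfies $2^t>\kappa$.
Assign to $N(\Sigma)$ the value $2^{t\,d(\Sol_\Sigma)}$.
The left-hand side of~\eqref{eq:GE} divided by the right-hand side becomes $2^{-t\Delta}=2^t$.

We first check the identities.
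On configurations, a monomial in the counts equals $2^{f(M)}$, where $f$ is a sum of dimensions of definable subspaces.
It is a character of the monoid of configurations under direct sum, and distinct characters are linearly independent.
So in a valid polynomial identity, the coefficients of the monomials with the same function $f$ add up to zero.
Such monomials receive the same value under our assignment, and the identity is satisfied.

We next check a constraint.
By~\eqref{eq:glue}, it suffices to show that the matrix with entries $2^{t\,d(S_{\{i,j\}})}$ is positive semidefinite.
Put
\[
\mu(J)=\sum_{J'\supseteq J}(-1)^{|J'\setminus J|}\,2^{t\,d(S_{J'})}.
\]
By M\"obius inversion the matrix equals $\sum_J\mu(J)\,1_J1_J^{\mathsf T}$, where $1_J$ is the indicator vector of $J$.
It remains to show that $\mu(J)\geq0$.
Suppose that $d(S_{J\cup\{j\}})=d(S_J)$ for some $j\notin J$. Then~\eqref{eq:increments} gives the same equality for every $J'\supseteq J$, so the terms cancel in pairs and $\mu(J)=0$.
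Otherwise, as $d$ takes integer values,~\eqref{eq:increments} gives $d(S_{J'})\leq d(S_J)-1$ for all $J'\supsetneq J$. In this case $\mu(J)\geq2^{t\,d(S_J)}(1-2^{k-t})\geq0$.
\end{proof}

We end with the version for linear rank inequalities, in which two variables can be saved.
For variables $\hat A,\hat B,X_1,\dots,X_4,Y,Z$, write $X=X_1X_2X_3X_4$ and put
\begin{align*}
e_i&=H(X_i)+I(\hat A:\hat B)-I(\hat A:X_i)-I(\hat B:X_i),\\
\Pi&=I(\hat A:\hat B)+I(\hat A:Y)+I(\hat B:Z)+H(\hat A\hat B|X)+\sum_ie_i,\\
\hat\Delta&=2H(\hat A)+2H(\hat B)+2H(Y)+2H(Z)\\
&\qquad+\sum_i\bigl(H(X_i|Y)+H(X_i|Z)-I(\hat A:X_i)-I(\hat B:X_i)\bigr)\\
&\qquad-H(X_1X_2\hat BY)-H(X_3X_4\hat BY)-H(X_1X_3\hat AZ)-H(X_2X_4\hat AZ).
\end{align*}

\begin{corollary}\label{cor:eight}
The inequality $\hat\Delta+12\Pi\geq0$ holds for the random variables defined by any eight subspaces of a finite-dimensional vector space over a finite field. It has no finite derivation.
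\end{corollary}
\begin{proof}
For such variables common informations exist.
Let $A_i$ be a common information of $\hat A$ and $X_i$, and $B_i$ one of $\hat B$ and $X_i$.
Then $A$ is a function of $\hat A$, and $B$ is a function of $\hat B$. We have
\begin{gather*}
0\leq H(X_i|A_iB_i)=H(X_i)-H(A_i)-H(B_i)+I(A_i:B_i)\leq e_i,\\
H(\hat B|B)\leq H(\hat B|AB)+I(\hat A:\hat B)\leq H(\hat B|X)+\sum_ie_i+I(\hat A:\hat B)\leq\Pi.
\end{gather*}
It follows that $H(A_1A_2BY)\geq H(X_1X_2\hat BY)-2\Pi$, and similarly for the other three terms on the left of~\eqref{eq:E}.
Moreover,
\[
H(B_i|A_iY)=H(A_iB_i|Y)-H(A_i|Y)\leq H(X_i|Y)-I(\hat A:X_i)+I(\hat A:Y),
\]
and symmetrically for $H(A_i|B_iZ)$.
The eight error terms $I(\hat A:Y)$ and $I(\hat B:Z)$ add up to at most $4\Pi$.
Theorem~\ref{thm:ineq} now gives $0\leq\Delta\leq\hat\Delta+8\Pi+4\Pi$.

For the second assertion, run the proof of Theorem~\ref{thm:copy} starting from the eight definable subspaces corresponding to $\hat A=A$, $\hat B=B$, $X_i=A_iB_i$, $Y$ and $Z$.
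By the independence statements of Lemma~\ref{lem:values}, we have $\Pi=0$ and $\hat\Delta=\Delta$ on all chains and pinned chains.
Hence $\hat\Delta+12\Pi=-1$ on the virtual configuration of Corollary~\ref{cor:virtual}.
\end{proof}

\end{document}
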